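\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\def\T{^{\rm T}}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\la{\langle}
\def\ra{\rangle}
\allowdisplaybreaks

\title{\bf Optimal Rates for Principal Components in a Geospatial Functional Model with Non-Gaussian Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radiance spectra from the OCO-2 satellite can be imputed by kriging their functional principal component scores. For a region of width $\lambda$ sampled at spacing $h$, Chang, Zhu, Dai and Hobbs (2021) estimated the covariance function and eigenfunctions of this model with uniform error $O_p(1/\lambda+h^{\min(1,\beta)})$, where $\beta$ is the spatial smoothness of the bounded scores. We show that the optimal bias term for the covariance is $h^{2\beta}$ and that the eigenfunctions need no bias term. We then show that the eigenfunctions can be estimated much faster than $1/\lambda$. Our estimator combines second and fourth order statistics at data-driven spatial scales. For components of equal smoothness its rate is $h^{1/(1+\beta)}/\lambda$, and unequal smoothness is also covered. When the scores are bounded, smooth, increasing transformations of Mat\'ern fields, the rate holds however similar their spectra are, and we prove a matching lower bound at every such model with nondegenerate Gaussian errors. Gaussian scores with exactly the same covariances may allow nothing better than $1/\lambda$.
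\end{abstract}

\noindent{\it Keywords:} Functional Principal Component Analysis, Measurement Error, Minimax Rate, Mixed-Increasing-Domain Asymptotics.

\section{Introduction}

Spectrometers in orbit record a whole curve at each of many closely spaced locations. For the Orbiting Carbon Observatory-2 (OCO-2), Chang et al.\ (2021) expanded these curves in a few eigenfunctions whose scores are bounded, mixing random fields. Each of the eight instrument footprints has its own mean and measurement error covariance. Missing spectra are rebuilt from kriged scores, so the later steps all rest on the estimated eigenfunctions. Let the region have width $\lambda\to\infty$ and the sites have spacing $h\to0$. Theorems 5.2 and 5.3 of that paper give the uniform rate $h/\lambda+h^{\min(1,\beta)}$ for the error covariance, and $1/\lambda+h^{\min(1,\beta)}$ for the signal covariance, eigenfunctions, scores and nugget variances.

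The term $1/\lambda$ recurs throughout functional principal component analysis (FPCA) of spatial data. H\"ormann and Kokoszka (2013) showed that empirical principal components can be inconsistent when only the sampling density grows. Zhang and Li (2022), whose model is the closest to ours, remove a functional nugget by pairing distinct sites. Their $L^2$ rate for eigenfunctions is at best the inverse square root of the area, which is $1/\lambda$ here. Hu and Dette (2026) obtain uniform covariance rates in which, under short-range dependence, the effective number of curves is again the area. These two papers also treat sparsely observed curves, which we do not.

Dense sampling is known to help with some scalar parameters. The leading spectral coefficient of a noisy planar Gaussian field can be estimated on a fixed domain at rate $h^{1/(1+\beta)}$ (Tang et al., 2021; Castruccio, 2026). There is also a large literature on separating independent components. Bachoc et al.\ (2020) jointly diagonalize local spatial covariances on an increasing domain, and Abry et al.\ (2019) jointly diagonalize wavelet variances of Gaussian fractional processes. Neither of these separation results concerns infill sampling with measurement error.

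We first sharpen the two theorems of Chang et al.\ in their own setting. The bias term for both covariance functions becomes $h^{2\beta}$, which is optimal, and it disappears for eigenfunctions and scores. Our main result, Theorem \ref{main}, then goes below $1/\lambda$. Under additional regularity, two components with smoothness $\beta_k\le\beta_l$ are resolved at the rate
\begin{equation}\label{rate}
\lambda^{-1}h^{1-\beta_k/(1+\beta_l)},
\end{equation}
without knowledge of the smoothness indices, the score distributions or the error covariance. Theorem \ref{trans} shows that (\ref{rate}) is the exact rate for a class of bounded scores. For $\beta_k=\beta_l=1/2$, the smoothness of an exponential variogram, the sum $\lambda^{-1}+h^{1/2}$ is replaced by the product $\lambda^{-1}h^{2/3}$. Theorem \ref{lower} shows that the optimal rate is not determined by the covariances, so Gaussian theory does not answer the question.

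Several ingredients are borrowed. Lagged covariances were used to remove noise by Bathia et al.\ (2010) and Zhang and Li (2022). Averaging noisy data before forming products is the pre-averaging idea of Jacod et al.\ (2009), and selecting the scale where the signal meets the noise level is due to Gloter and Hoffmann (2007). Fourth cumulants are a classical tool for source separation (Cardoso and Souloumiac, 1993). The squared bias of difference estimators and its optimality are familiar from variance estimation (Wang et al., 2008). Our non-Gaussian lower bound represents the score by Gaussian integration by parts, as in Gobet (2001).

Section \ref{model} describes the model and Section \ref{est} the estimators. Section \ref{theory} states the upper and lower bounds, and Section \ref{disc} lists their limitations. All proofs are in the Supplementary Material.

\section{Geospatial Functional Model}\label{model}

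\subsection{Functional Data}
At sites $s_1,\dots,s_N\in\mathbb R^2$, with known footprints $p_i\in\{1,\dots,8\}$, we observe
\[
r_i(w)=\mu(w;s_i)+\sum_{k=1}^K\xi_k(s_i)\phi_k(w)+\epsilon_i(w),\qquad w\in[0,1].
\]
The mean is bounded in $w$ and, within each footprint, affine in $s$. The number $K\ge2$ is fixed and known. The functions $\phi_k$ are bounded and orthonormal in $L^2[0,1]$, and $\Phi=(\phi_1,\dots,\phi_K)$. The error $\epsilon_i$ has covariance function $R_{\epsilon,p_i}$, which need not be diagonal in the $\phi_k$.

\subsection{Spatial Dependence}
The scores $\xi_k$ are independent, centered, second order stationary fields with variances $v_1>\dots>v_K>0$. Independence and distinct variances are also used in the proofs of Chang et al.\ (2021). We do not need isotropy. Writing $(f\otimes g)(w,w')=f(w)g(w')$, the targets are $\phi_k$, $R_{\epsilon,p}$ and
\[
R_f=\sum_kv_k\,\phi_k\otimes\phi_k,\qquad u_k(s_i)=\la r_i-\mu(\cdot;s_i),\phi_k\ra,\qquad \tau_k(p)=\la R_{\epsilon,p},\phi_k\otimes\phi_k\ra .
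\]

\section{Estimation}\label{est}
The sites lie on the lattice $h\mathbb Z^2$. Put $\nabla_tx(s)=x(s+(t,0))-x(s)$ and fix an integer $m\ge2$.

\subsection{Dense FPCA}
Let $\wt r_i$ be the residual curves after fitting the mean by least squares at each $w$. Define
\[
\wh R_{\epsilon,p}=\binom{2m}{m}^{-1}\operatorname{ave}\big(\nabla_h^mr\otimes\nabla_h^mr\big),\qquad
\wh R_f=\frac1N\sum_i\big(\wt r_i\otimes\wt r_i-\wh R_{\epsilon,p_i}\big),
\]
where the average runs over all differences available within footprint $p$. For $m=2$ these are the estimators of Chang et al., apart from the divisor $N$ in place of $N-1$.

Let $\wt C$ be the average of $(\wt r_i\otimes\wt r_j+\wt r_j\otimes\wt r_i)/2$ over the pairs with $s_j=s_i+(h,0)$. The \emph{pilot estimator} $\wt\Phi=(\wt\phi_1,\dots,\wt\phi_K)$ consists of the eigenfunctions for its $K$ largest eigenvalues. The pilot scores are $\wt u_k(s_i)=\la\wt r_i,\wt\phi_k\ra$, and we collect them in a vector $y(s_i)\in\mathbb R^K$.

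\subsection{Rotation at Selected Scales}
Take a largest square array of sites within footprint 1. Let $\mathcal B$ be the set of powers of two in $[2,1/h]$. For $b\in\mathcal B$ put $t=bh$ and tile the square by blocks of $b\times b$ sites. Keep the $n_b$ complete blocks on which $\nabla_t^m$ can be computed within the square. The parities of the two lattice coordinates divide the sites into classes $a=1,\dots,4$. For a block $z$, let
\[
\mathcal D_b^ax(z)=\frac2b\sum_{s\in z,\ s\text{ in class }a}\nabla_t^mx(s),\qquad y^a=\mathcal D_b^ay .
\]
Since $b$ is even, the four filters use disjoint sets of sites. With a bar denoting the average over blocks, define
\begin{align*}
M_b&=\tfrac12\,\overline{y^1(y^2)\T+y^2(y^1)\T},\\
\mathcal K_b(c_1,c_2,c_3,c_4)&=\overline{q_1q_2q_3q_4}-\overline{q_1q_2}\;\overline{q_3q_4}-\overline{q_1q_3}\;\overline{q_2q_4}-\overline{q_1q_4}\;\overline{q_2q_3},
\end{align*}
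where $c_a\in\mathbb R^K$ and $q_a=c_a\T y^a$. Also put $d_b(c)=1+|c\T M_bc|$.

For $j=1,\dots,K$, let $\wh b_j$ be the smallest $b\in\mathcal B$ at which the $j$th largest eigenvalue of $M_b$ is at least 1. If there is none, take $\max\mathcal B$. Let $\wh U$ minimize
\begin{equation}\label{contrast}
\mathcal Q(U)=\lambda^2\|U-I\|_F^2+\sum_{b\in\{\wh b_1,\dots,\wh b_K\}}n_b\sum_{k\ne l}\left\{\frac{(U_k\T M_bU_l)^2}{d_b(U_k)d_b(U_l)}+\frac{\mathcal K_b(U_k,U_k,U_k,U_l)^2}{d_b(U_k)^3d_b(U_l)}\right\}
\end{equation}
over orthogonal matrices $U$ with columns $U_k$. The final estimators are
\[
\wh\Phi=\wt\Phi\wh U,\qquad \wh\tau_k(p)=\la\wh R_{\epsilon,p},\wh\phi_k\otimes\wh\phi_k\ra .
\]
The procedure is equivariant under sign changes of the $\wt\phi_k$. In the theory we choose the signs so that $\la\wt\phi_k,\phi_k\ra\ge0$.

\section{Theoretical Results}\label{theory}
We write $\|\cdot\|_\infty$, $\|\cdot\|$ and $\|\cdot\|_F$ for the supremum, operator and Frobenius norms, and $\la\omega\ra=1+|\omega|$. The letters $c,C$ denote positive constants that may change between lines, and $x\asymp y$ means $cy\le x\le Cy$.

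\subsection{Spatial Asymptotic Framework}
We use the design of Chang et al.\ (2021), with the axes rescaled so that the lattice is square.
\begin{itemize}
\item[(A.1)] Footprint $p$ consists of the points of $h\mathbb Z^2$ in a translate of $\lambda\mathcal R_0$, where $\mathcal R_0\subset(-1/2,1/2]^2$ is a fixed open set containing the origin. The footprints are disjoint, $\lambda=\lambda_n\to\infty$ and $h=h_n\to0$.
\end{itemize}
No relation between $\lambda$ and $h$ is imposed. Each footprint contains a square of side $c\lambda$. Hence $N\asymp\lambda^2/h^2$, and $n_b\asymp\lambda^2/(bh)^2$ uniformly over $\mathcal B$.

\subsection{Theoretical Results in Dense FPCA}
\begin{itemize}
\item[(A.2)] Each $\xi_k$ is mean square continuous with finite fourth moments. For $j=1,2$, $|\cov\{\xi_k^j(s),\xi_k^j(s')\}|\le\psi(|s-s'|)$, where $\psi$ is bounded and non-increasing and $\int_0^\infty y\psi(y)dy<\infty$.
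\item[(A.3)] $\epsilon_i=\sigma_{p_i}e_i$ with bounded functions $\sigma_p$. The $e_i$ are i.i.d., centered and independent of the scores. They have Lipschitz constants $L_i$, and $\E(\|e_i\|_\infty^4+L_i^4)<\infty$.
\item[(A.4)] For some $0<\beta\le m$, $\E\{\nabla_t^m\xi_k(s)\}^2\le Ct^{2\beta}$ for all $k$ and $0<t\le1$.
\end{itemize}
The assumptions of Chang et al.\ imply (A.2) and (A.3). Indeed, their scores are bounded and continuous in probability, and variables with strong mixing coefficient $\alpha$ satisfy $|\cov(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$.

Their smoothness condition, $\xi_k(s+h)-\xi_k(s)=O_p(h^\beta)$, gives (A.4) when read in mean square. Some moment version is needed to control the bias. For instance, the sign of a Gaussian Mat\'ern field of smoothness $a<1$ meets the condition in probability for every $\beta$, but gives $\wh R_{\epsilon,p}$ with $m=2$ a bias of order $h^a$.

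\begin{thm}\label{covthm}
Under (A.1)--(A.4),
\[
\|\wh R_{\epsilon,p}-R_{\epsilon,p}\|_\infty=O_p(h/\lambda+h^{2\beta}),\qquad \|\wh R_f-R_f\|_\infty=O_p(1/\lambda+h^{2\beta}).
\]
\end{thm}

The next result needs no smoothness index.

\begin{thm}\label{pilot}
Under (A.1)--(A.3), there is a random orthogonal matrix $\Gamma=I+O_p(1/\lambda)$ such that $\|\wt\Phi-\Phi\Gamma\|_\infty=O_p(h/\lambda)$. Moreover, for any site $s_i$,
\[
\|\wt\phi_k-\phi_k\|_\infty=O_p(1/\lambda),\qquad |\wt u_k(s_i)-u_k(s_i)|=O_p(1/\lambda).
\]
\end{thm}
\noindent\textit{Remark:} The span of the eigenfunctions is thus found at the rate $N^{-1/2}$. All the remaining error is a rotation within the span, which (\ref{contrast}) is designed to correct.

\subsection{Theoretical Results for the Rotated Estimator}
\begin{itemize}
\item[(B.1)] Each $\xi_k$ is strictly stationary with spectral density $S_k(\omega)\asymp\la\omega\ra^{-2-2\beta_k}$, where $0<\beta_k\le m-1$. Its strong mixing coefficient between two sets of diameter at most $m+2$ tends to zero, uniformly, as their distance grows.
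\item[(B.2)] $\E\{\nabla_t^m\xi_k(s)\}^6\le Ct^{6\beta_k}$ for $0<t\le1$.
\end{itemize}
Let $\gamma_k$ and $\kappa_k$ be the variance and the excess kurtosis of $\mathcal D_b^1\xi_k(z)$. Both depend on $(b,h)$. We call a pair $k\neq l$ \emph{separated} if $\beta_k\ne\beta_l$, or if one of
\[
|\gamma_k/\gamma_l-1|,\qquad|\kappa_k|,\qquad|\kappa_l|
\]
has a positive lower limit as $b\to\infty$ and $bh\to0$. Put
\[
\rho_{kl}=\lambda^{-1}h^{1-\min(\beta_k,\beta_l)/\{1+\max(\beta_k,\beta_l)\}}
\]
for separated pairs, $\rho_{kl}=1/\lambda$ for the others, and $\rho_k=\max_{l\ne k}\rho_{kl}$.

\begin{thm}\label{main}
Under (A.1)--(A.3), (B.1) and (B.2), for $l\ne k$ and $p=1,\dots,8$,
\[
\la\wh\phi_k,\phi_l\ra=O_p(\rho_{kl}),\qquad\|\wh\phi_k-\phi_k\|_\infty=O_p(\rho_k),\qquad|\wh\tau_k(p)-\tau_k(p)|=O_p(\rho_k+h^{2\beta_k}).
\]
\end{thm}
\noindent\textit{Remark:} The estimator need not know which pairs are separated. Suppose all are, every $\beta_k$ equals $1/2$, and $h=1/\lambda$. The eigenfunction rate is then $N^{-1/8}$ in Chang et al.\ (2021), $N^{-1/4}$ in Theorem \ref{pilot}, and $N^{-5/12}$ in Theorem \ref{main}.

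\subsection{Optimality}
Call two sequences of models \emph{indistinguishable} if the laws of the data are eventually within total variation distance $1/2$. If their targets differ by $\delta_n$, every estimator errs by at least $\delta_n/2$ with probability at least $1/4$ under one of them. In that case we say that the rate $\delta_n$ cannot be improved. Eigenfunctions are compared up to sign.
\begin{itemize}
\item[(C.1)] $\xi_k=g_k(Z_k)$, where the $Z_k$ are independent centered Gaussian fields of unit variance that satisfy (B.1) with indices $\beta_k$. Each $g_k$ has bounded derivatives of every positive order, and $g_k'(x)\ge ce^{-C|x|}$. At most one $g_k$ is affine.
\item[(C.2)] The errors are Gaussian, and for some $c_0>0$ each $R_{\epsilon,p}-c_0\sum_k\phi_k\otimes\phi_k$ is nonnegative definite.
\end{itemize}
The last clause of (C.1) is automatic for bounded scores. An example is $\xi_k=a_k\tanh Z_k$ with Mat\'ern $Z_k$. These scores are bounded, isotropic and exponentially mixing, so they belong to the setting of Chang et al.

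\begin{thm}\label{trans}
Assume (A.1)--(A.3) and (C.1).
\begin{itemize}
\item[(i)] Conditions (B.1) and (B.2) hold for the scores, and every pair is separated.
\item[(ii)] Assume also (C.2). For some $c>0$, the model is indistinguishable from the one in which $(\phi_k,\phi_l)$ is rotated through the angle $c\rho_{kl}$ and nothing else is changed.
\end{itemize}
Hence $\wh\phi_k$ attains the rate $\rho_k$, and under (C.2) this rate cannot be improved, even when the mean and the laws of the scores and errors are known.
\end{thm}
\noindent\textit{Remark:} The upper bounds depend on $\Phi$ only through $\|\Phi\|_\infty$. They therefore hold along the rotated models as well.

The last theorem shows that non-Gaussianity matters, and that the covariance and score rates are sharp.

\begin{thm}\label{lower}
Assume (A.1) and (A.3).
\begin{itemize}
\item[(i)] Let $K=2$ and $\xi_k=k^{-1/2}\tanh Z_k$, where $Z_k$ is Gaussian with covariance $e^{-k|s|}$. Then $\|\wh\phi_k-\phi_k\|_\infty=O_p(h^{2/3}/\lambda)$. If the scores are replaced by Gaussian fields with the same covariance functions, the rate $1/\lambda$ for $\phi_k$ cannot be improved, even without measurement error.
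\item[(ii)] Neither rate in Theorem \ref{covthm}, nor the rate $1/\lambda$ for $u_k(s_i)$, can be improved. This is shown by models with uniformly bounded, isotropic, exponentially mixing scores that satisfy (A.2)--(A.4) with constants independent of $n$.
\end{itemize}
\end{thm}

\section{Discussion}\label{disc}
In this model the size of the region limits the accuracy of the signal covariance, but the eigenfunctions continue to benefit from denser sampling. The gain relies on independence of the score fields, and the construction uses the lattice design. The lower bound for (\ref{rate}) is proved for transformed Gaussian scores with Gaussian errors. Other score distributions may permit faster rates, and we do not determine the exact rate for every unseparated pair. Criterion (\ref{contrast}) has fixed dimension but is not convex. Its computation and its performance on OCO-2 data are not studied here.

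\begin{thebibliography}{99}\small
\bibitem{a} Abry, P., Didier, G. and Li, H. (2019). Two-step wavelet-based estimation for Gaussian mixed fractional processes. {\em Stat. Inference Stoch. Process.} 22.
\bibitem{b} Bachoc, F., Genton, M. G., Nordhausen, K., Ruiz-Gazen, A. and Virta, J. (2020). Spatial blind source separation. {\em Biometrika} 107.
\bibitem{c} Bathia, N., Yao, Q. and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. {\em Ann. Statist.} 38.
\bibitem{d} Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\em Probab. Surv.} 2.
\bibitem{e} Cardoso, J.-F. and Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. {\em IEE Proc. F} 140.
\bibitem{f} Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.
\bibitem{g} Chang, X., Zhu, Z., Dai, X. and Hobbs, J. (2021). A geospatial functional model for OCO-2 data with application on imputation and land fraction estimation. arXiv:2101.09418.
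\bibitem{h} Demmel, J. and Veseli\'c, K. (1992). Jacobi's method is more accurate than QR. {\em SIAM J. Matrix Anal. Appl.} 13.
\bibitem{i} Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. {\em Ann. Statist.} 35.
\bibitem{j} Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. {\em Bernoulli} 7.
\bibitem{k} H\"ormann, S. and Kokoszka, P. (2013). Consistency of the mean and the principal components of spatially distributed functional data. {\em Bernoulli} 19.
\bibitem{l} Hu, Q. and Dette, H. (2026). Covariance estimation in spatial functional data: from sparse to dense sampling. arXiv:2612.41558.
\bibitem{m} Ibragimov, I. A. and Rozanov, Y. A. (1978). {\em Gaussian Random Processes}. Springer.
\bibitem{n} Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. {\em Stochastic Process. Appl.} 119.
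\bibitem{o} Nualart, D. (2006). {\em The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem{p} Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. {\em J. R. Stat. Soc. B} 83.
\bibitem{q} Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. {\em Ann. Statist.} 36.
\bibitem{r} Zhang, H. and Li, Y. (2022). Unified principal component analysis for sparse and dense functional data under spatial dependency. {\em J. Bus. Econom. Statist.} 40.
\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand\thesection{S.\arabic{section}}
\renewcommand\theequation{S.\arabic{equation}}

\section{Technical Proofs}
The theorems are proved in the order in which they were stated.

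\subsection{Covariance function estimation}
Let $\pmb\xi_k=(\xi_k(s_i))_{i\le N}$. Let $P$ be the orthogonal projection onto the vectors that are affine within each footprint. It has rank 24. Also $P_{ii}\le C/N$, because each footprint lies between two squares with sides of order $\lambda$.

\begin{lm}\label{quad}
Let $A$ be a nonrandom symmetric matrix with $AP=0$ and $\|A\|\le C/N$. In the supremum norm,
\[
\sum_{i,j}A_{ij}\,r_i\otimes r_j=\sum_{k,l}(\pmb\xi_k\T A\pmb\xi_l)\,\phi_k\otimes\phi_l+\sum_iA_{ii}R_{\epsilon,p_i}+O_p(N^{-1/2}).
\]
\end{lm}
\begin{proof}
The mean drops out since $AP=0$. Splitting the sums by footprint lets us factor out the bounded functions $\sigma_p$. An absolutely continuous $g$ satisfies $\|g\|_\infty^2\le2\int(g^2+g'^2)$. Applying this in each variable bounds the squared supremum of a kernel by four times the sum of the squared $L^2$ norms of its derivatives $\partial_w^a\partial_{w'}^{a'}$, $a,a'\in\{0,1\}$. For almost every $w$, the variables $e_i(w)$ and $e_i'(w)$ are centered, independent over $i$, and have bounded fourth moments. Computing variances pointwise gives
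\[
\E\Big\|\sum_ic_i\epsilon_i\Big\|_\infty^2\le C\sum_ic_i^2,\qquad
\E\Big\|\sum_{i,j}A_{ij}\{\epsilon_i\otimes\epsilon_j-\E(\epsilon_i\otimes\epsilon_j)\}\Big\|_\infty^2\le C\|A\|_F^2\le\frac CN .
\]
The second bound handles the pure error term. For the cross terms, condition on the scores and use the first bound with $c=A\pmb\xi_k$, for which $\E|c|^2\le C/N$.
\end{proof}

The estimator $\wh R_{\epsilon,p}$ has this form. Its matrix $A$ is nonnegative definite, is supported on footprint $p$, and has trace one. By (A.4), $\E\pmb\xi_k\T A\pmb\xi_k\le Ch^{2\beta}$, and the Cauchy--Schwarz inequality covers $k\ne l$. This proves the first bound of Theorem \ref{covthm}.

Next let $A=(I-P)A^0(I-P)$, where $A^0$ is symmetric and $\|A^0\|\le C/N$. The matrix $A-A^0$ has rank at most 48, so $\sum_i|A_{ii}-A^0_{ii}|\le C/N$. By (A.2), $\max_i\sum_j\psi(|s_i-s_j|)\le Ch^{-2}$, and hence $\|\cov(\pmb\xi_k)\|\le Ch^{-2}$. It follows that $\E|P\pmb\xi_k|^2\le Ch^{-2}$. For $k\neq l$, independence gives $\E(\pmb\xi_k\T A\pmb\xi_l)^2\le Ch^{-2}\E|A\pmb\xi_k|^2\le C\lambda^{-2}$. Therefore
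\begin{equation}\label{forms}
\pmb\xi_k\T A\pmb\xi_l=1_{\{k=l\}}\,\pmb\xi_k\T A^0\pmb\xi_k+O_p(1/\lambda).
\end{equation}
By (A.2) with $j=2$, an average of $\xi_k^2(s_i)$ over at least $cN$ sites equals $v_k+O_p(1/\lambda)$. Taking $A^0=I/N$ gives
\[
N^{-1}\sum_i\wt r_i\otimes\wt r_i=R_f+N^{-1}\sum_iR_{\epsilon,p_i}+O_p(1/\lambda),
\]
which completes the proof of Theorem \ref{covthm}.

\subsection{Pilot principal components}
For $\wt C$, the matrix $A^0$ has zero diagonal. By mean square continuity,
\[
\pmb\xi_k\T A^0\pmb\xi_k=\operatorname{ave}(\xi_k^2+\xi_k\nabla_h\xi_k)=v_k+o_p(1).
\]
By (\ref{forms}), the matrix $B=(\pmb\xi_k\T A\pmb\xi_l)_{k,l}$ is within $O_p(1/\lambda)$ of a diagonal matrix whose entries converge to the distinct numbers $v_k$. So $B$ has an orthogonal matrix of eigenvectors $\Gamma=I+O_p(1/\lambda)$.

The kernel $C^\circ=\sum B_{kl}\phi_k\otimes\phi_l$ has eigenfunctions $\Phi\Gamma$, and $\|\wt C-C^\circ\|_\infty=O_p(N^{-1/2})$ by Lemma \ref{quad}. With probability tending to one, the nonzero eigenvalues of $C^\circ$ are separated from each other and from zero by a fixed amount. The Weyl and Davis--Kahan inequalities show that the $K$ leading eigenvalues of the two kernels, and their eigenfunctions in $L^2$, differ by $O_p(N^{-1/2})$. Subtracting the two eigenequations $\phi(w)=v^{-1}\int C(w,w')\phi(w')dw'$ gives the same order in the supremum norm.

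Finally, with $\pmb u_k=(u_k(s_i))_i$,
\[
\wt u_k(s_i)-u_k(s_i)=\la\wt r_i,\wt\phi_k-\phi_k\ra-(P\pmb u_k)_i .
\]
Here $\E\int\wt r_i^{\,2}\le C$ and $\E(P\pmb u_k)_i^2\le Ch^{-2}P_{ii}\le C\lambda^{-2}$. This proves Theorem \ref{pilot}.

\subsection{Block statistics and scale selection}
The order of the $v_k$ plays no further role, so we relabel the components to have $\beta_1\le\dots\le\beta_K$. Put
\[
b_k=h^{-\beta_k/(1+\beta_k)},\qquad x_k=b^2t^{2\beta_k}=(b/b_k)^{2+2\beta_k},\qquad X_k^a=\mathcal D_b^a\xi_k .
\]
Then $b_k\to\infty$ and $b_kh\to0$. Since $t\le1$, we have $x_1\ge\dots\ge x_K$.

\begin{lm}\label{filter}
Uniformly over $b\in\mathcal B$, we have $\gamma_k\asymp x_k$ and $\E\{X_k^a(z)\}^6\le Cx_k^3$, and the covariance matrix of $(X_k^a(z))_z$ has norm at most $Cx_k$. Also $\E\{X_k^a(z)-X_k^{a'}(z)\}^4=o(x_k^2)$ as $b\to\infty$.
\end{lm}
\begin{proof}
The transfer function $H_b$ of the filter satisfies
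\begin{equation}\label{transfer}
|H_b(\omega)|^2=\frac4{b^2}\,|2\sin(t\omega_1/2)|^{2m}\prod_{j=1}^2\frac{\sin^2(t\omega_j/2)}{\sin^2(h\omega_j)}\le Cb^2\min(1,|t\omega|)^{2m}.
\end{equation}
It is at least $cb^2$ when $t\omega\in[1,2]^2$, which gives $\gamma_k\ge cx_k$. Substituting $\vartheta=t\omega$ and using $m\ge1+\beta_k$,
\[
\E\Big\{\sum_zc_zX_k^a(z)\Big\}^2\le Cx_k\int_{\mathbb R^2}\Big|\sum_zc_ze^{{\rm i}z\cdot\vartheta}\Big|^2\la\vartheta\ra^{-2-2\beta_k}d\vartheta\le Cx_k\sum_zc_z^2 ,
\]
where blocks are indexed by $z\in\mathbb Z^2$. The last step holds because the periodization of the weight is bounded. The sixth moment bound follows from (B.2) and Minkowski's inequality. Two classes differ by a shift of length at most $\sqrt2h$, so
\[
\E(X_k^a-X_k^{a'})^2\le Cx_k\int\min(1,|\vartheta|/b)^2\la\vartheta\ra^{-2-2\beta_k}d\vartheta=o(x_k).
\]
Interpolation between $L^2$ and $L^6$ gives the last claim.
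\end{proof}

We now express the statistics in the true coordinates. Let $M'=\Gamma M_b\Gamma\T$, and let $D$ be diagonal with entries $D_k=1+M'_{kk}$. Let $T_{ijkl}$ be the value of $\mathcal K_b$ at columns $i,j,k,l$ of $\Gamma\T$, divided by $(D_iD_jD_kD_l)^{1/2}$.

\begin{lm}\label{block}
Statements (a) and (b) hold along any nonrandom sequence $b\in\mathcal B$ with $b\to\infty$.
\begin{itemize}
\item[(a)] $D_k=(1+\gamma_k)\{1+o_p(1)\}$ and $D^{-1/2}(I+M')D^{-1/2}=I+O_p(n_b^{-1/2})$.
\item[(b)] $T_{kkkk}=\kappa_k\gamma_k^2/(1+\gamma_k)^2+o_p(1)=O_p(1)$, and $T_{kkkl}=O_p(n_b^{-1/2})$ for $l\ne k$. All other entries are $o_p(1)$.
\item[(c)] For each $j$, $\log(\wh b_j/b_j)=O_p(1)$, and (a) and (b) also hold at $b=\wh b_j$.
\end{itemize}
\end{lm}
\begin{proof}
\emph{Removing the pilot error.} Let $\varepsilon_k(s_i)=\la\epsilon_i,\phi_k\ra$. On the square,
\[
\Gamma y=\xi+\varepsilon+(\text{an affine function})+\delta,\qquad \delta(s_i)=\Gamma\la\wt r_i,\wt\Phi-\Phi\Gamma\ra\T .
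\]
Theorem \ref{pilot} and $\sum_i\int\wt r_i^{\,2}=O_p(N)$ give $\sum_i|\delta(s_i)|^2=O_p(1)$. Let $\Omega_L$ be the event that this sum is at most $L$. The filters annihilate affine functions and have norm at most $2^m$. So on $\Omega_L$,
\begin{equation}\label{delta}
\max_z|\mathcal D_b^a\delta(z)|\le C_L,\qquad\overline{|\mathcal D_b^a\delta|^2}\le C_L/n_b .
\end{equation}
Put $Y_k^a=(X_k^a+\mathcal D_b^a\varepsilon_k)/(1+x_k)^{1/2}$. Errors from different classes are independent of each other and of the scores. By Lemma \ref{filter}, products of the $Y$'s with distinct superscripts are therefore bounded in $L^2$ if they have at most three factors, and in $L^{3/2}$ if they have four. Consider any of the averages defining $M'$ and $T$, with each factor divided by the corresponding $(1+x_k)^{1/2}$. By (\ref{delta}) and the Cauchy--Schwarz inequality, dropping $\delta$ changes it by a variable whose $L^1$ norm on $\Omega_L$ is at most $C_Ln_b^{-1/2}$. It remains to study averages of the $Y$'s.

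\emph{Cross terms.} The vector $(Y_l^a(z))_z$ is centered, and its covariance matrix has bounded norm. Thus $\E(\overline{WY_l^a})^2\le Cn_b^{-1}\E\overline{W^2}$ for every random vector $W$ independent of it. For $k\ne l$ and $a\ne a'$ this gives
\begin{equation}\label{cross}
\E\big(\overline{Y_k^aY_l^{a'}}\big)^2+\E\big(\overline{Y_k^1Y_k^2Y_k^3Y_l^4}\big)^2\le C/n_b .
\end{equation}
Applying the same argument to the terms containing an error factor gives
\begin{equation}\label{diag}
\E\big|\overline{Y_k^1Y_k^2}\big|\le C(x_k+n_b^{-1/2}).
\end{equation}

\emph{Law of large numbers.} Each of the averages differs from its expectation by $o_p(1)$. Indeed, the $L^{3/2}$ bound lets us truncate the summands at a large constant with uniformly small $L^1$ error. Each summand depends on a set of diameter at most $m+2$. The strong mixing coefficient of a collection of independent fields is at most the sum of their coefficients (Bradley, 2005, Theorem 5.1). So the covariance of two truncated summands at distance at least $R$ tends to zero uniformly as $R\to\infty$. For fixed $R\ge1$, the proportion of closer pairs is $O(R^2/\lambda^2)\to0$. The variance of the truncated average therefore tends to zero.

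By independence, the joint cumulant of $Y_i^1,Y_j^2,Y_k^3,Y_l^4$ vanishes unless the four subscripts agree. By Lemma \ref{filter}, if all of them equal $k$ it is $\kappa_k\gamma_k^2/(1+x_k)^2+o(1)$, with $\kappa_k$ bounded. Similarly $\E Y_k^1Y_k^2=\gamma_k/(1+x_k)+o(1)$. Together with (\ref{cross}), this proves (a) and (b).

\emph{Selected scales.} Fix a small $\eta>0$. The $j$th largest eigenvalue of $M'$ is at most the norm of its principal submatrix on $\{j,\dots,K\}$. If $b\le\eta b_j$, then (\ref{cross}) and (\ref{diag}) bound the expectation of this norm on $\Omega_L$ by $C_L(x_j+n_b^{-1/2})$. Markov's inequality and summation over dyadic $b$ give
\[
\Pr(\wh b_j\le\eta b_j,\ \Omega_L)\le C_L(\eta^2+1/\lambda).
\]
Now take the dyadic $b\in[b_j/\eta,2b_j/\eta)$. There $\gamma_k\ge c\eta^{-2}$ for $k\le j$, and (a) gives $I+M'\succeq D/2$ with probability tending to one. For small $\eta$ the $j$th eigenvalue then exceeds 1, so $\wh b_j\le2b_j/\eta$. Choosing first $L$ large and then $\eta$ small proves $\log(\wh b_j/b_j)=O_p(1)$. With probability arbitrarily close to one, $\wh b_j$ thus belongs to one of finitely many nonrandom sequences, to each of which (a) and (b) apply.
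\end{proof}

\subsection{Rotated principal components}
The $D_k$ can have different orders of magnitude. We therefore need a relative perturbation bound, of the kind studied by Demmel and Veseli\'c (1992).

\begin{lm}\label{relative}
Let $D$ be positive diagonal and let $V$ be orthogonal with all $V_{kk}\ge1/2$. Write $V\T DV=\Lambda^{1/2}(I+F)\Lambda^{1/2}$, where $\Lambda$ is the diagonal part of $V\T DV$. If $\|F\|\le\eta\le1/10$, then
\[
|\Lambda_k/D_k-1|\le C\eta,\qquad|D_k-D_l|\,|V_{lk}|\le C\eta(D_kD_l)^{1/2}.
\]
\end{lm}
\begin{proof}
Since $D=V\Lambda^{1/2}(I+F)\Lambda^{1/2}V\T$, row $l$ of $V\Lambda^{1/2}$ has squared length at most $2D_l$. Entry $(l,k)$ of the identity $DV-V\Lambda=V\Lambda^{1/2}F\Lambda^{1/2}$ then gives
\[
|D_l-\Lambda_k|\,|V_{lk}|\le\eta(2D_l\Lambda_k)^{1/2}.
\]
For $l=k$ we get $|D_k-\Lambda_k|\le3\eta(D_k\Lambda_k)^{1/2}$, which implies the first claim. As $\Lambda_kV_{lk}^2\le2D_l$, it also implies $|D_k-\Lambda_k||V_{lk}|\le3\eta(2D_kD_l)^{1/2}$. Adding this to the display proves the second claim.
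\end{proof}

By Theorem \ref{pilot} and Lemma \ref{block}, $\mathcal Q(\Gamma\T)=O_p(1)$. Hence $\mathcal Q(\wh U)=O_p(1)$, and the first term of (\ref{contrast}) shows that $V=\Gamma\wh U=I+O_p(1/\lambda)$. We claim that
\begin{equation}\label{claim}
|V_{kl}|+|V_{lk}|=O_p(\rho_{kl}),\qquad k\ne l .
\end{equation}
Only separated pairs remain to be treated.

Let $b$ be a selected scale, $V_k$ the $k$th column of $V$, and $\Lambda_k=V_k\T DV_k$. By Lemma \ref{block}(a), with probability tending to one $\Lambda_k\ge1/2$ and $d_b(\wh U_k)\le2+2\Lambda_k\le6\Lambda_k$. For $k\ne l$ we have $V_k\T V_l=0$, so the same lemma and the second order term of (\ref{contrast}) give
\[
|V_k\T DV_l|\le|V_k\T M'V_l|+O_p(n_b^{-1/2})(\Lambda_k\Lambda_l)^{1/2}=O_p(n_b^{-1/2})(\Lambda_k\Lambda_l)^{1/2}.
\]
Lemma \ref{relative} yields $\Lambda_k/D_k=1+O_p(n_b^{-1/2})$ and
\begin{equation}\label{gap}
|D_k-D_l|\,(|V_{kl}|+|V_{lk}|)=O_p(n_b^{-1/2})(D_kD_l)^{1/2}.
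\end{equation}
Given a pair with $\beta_k\le\beta_l$, take $b=\wh b_l$. Up to factors bounded away from zero and infinity in probability,
\[
t\asymp h^{1/(1+\beta_l)},\qquad n_b^{-1/2}\asymp t/\lambda,\qquad\gamma_l\asymp D_l\asymp1,\qquad\gamma_k\asymp D_k\asymp t^{-2(\beta_l-\beta_k)}.
\]

\emph{Unequal smoothness.} If $\beta_k<\beta_l$, then $D_k/D_l\to\infty$ in probability. The bound (\ref{gap}) gives the order $\lambda^{-1}t^{1+\beta_l-\beta_k}$, which is that of $\rho_{kl}$.

\emph{Unequal variances.} If $\beta_k=\beta_l$ and $|\gamma_k/\gamma_l-1|$ stays away from zero, then $|D_k-D_l|$ stays away from zero in probability. The bound (\ref{gap}) gives the order $t/\lambda$, which is again that of $\rho_{kl}$.

\emph{Nonzero kurtosis.} Let $\beta_k=\beta_l$. By symmetry we may assume that $|\kappa_k|$ stays away from zero, and then so does $|T_{kkkk}|$ in probability. Put $G=D^{1/2}VD^{-1/2}$. The bounds above show that $G\T G=I+O_p(n_b^{-1/2})$. Also $G=I+o_p(1)$. Indeed, $G_{ii}=V_{ii}$, and for $i\ne j$ either $D_i\le2D_j$ and $|G_{ij}|\le\sqrt2|V_{ij}|$, or $D_i>2D_j$ and (\ref{gap}) gives $G_{ij}=O_p(n_b^{-1/2})$.

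For every $j\ne k$, the fourth order term of (\ref{contrast}) gives
\[
\sum_{i_1,\dots,i_4}T_{i_1i_2i_3i_4}G_{i_1k}G_{i_2k}G_{i_3k}G_{i_4j}=O_p(n_b^{-1/2}).
\]
Let $\Delta=\max_{i\ne k}|G_{ik}|$. By Lemma \ref{block}(b), the terms with $i_1=i_2=i_3=k$ add up to $T_{kkkk}G_{kk}^3G_{kj}+O_p(n_b^{-1/2})$. Every other term has a factor bounded by $\Delta$. It also has either a coefficient $T_{i_1i_2i_3i_4}=o_p(1)$ or two more such factors. Therefore
\[
|G_{kj}|\le O_p(n_b^{-1/2})+o_p(1)\Delta,\qquad j\ne k .
\]
The identity $(G\T G)_{kj}=G_{kk}G_{kj}+G_{jk}G_{jj}+\sum_{i\ne k,j}G_{ik}G_{ij}$ gives the same bound for $|G_{jk}|$. Maximizing over $j$ shows that $\Delta=O_p(n_b^{-1/2})$. So $G_{kl}$ and $G_{lk}$ have this order. Since $D_k\asymp D_l$, claim (\ref{claim}) follows.

To finish, note that $\wh\Phi=\Phi V+O_p(h/\lambda)$, that $h/\lambda\le\rho_{kl}$, and that $1-V_{kk}\le\sum_{l\ne k}V_{lk}^2$ when $V_{kk}\ge0$. This gives the first two bounds of Theorem \ref{main}. By Lemma \ref{quad} and (B.2), $\la\wh R_{\epsilon,p},\phi_k\otimes\phi_k\ra=\tau_k(p)+O_p(h/\lambda+h^{2\beta_k})$. Replacing $\phi_k$ by $\wh\phi_k$ adds $O_p(\rho_k)$, which proves the third bound.

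\subsection{Transformed Gaussian scores}\label{sec:trans}
We prove Theorem \ref{trans}(i), dropping the index $k$. Stationarity and mixing pass from $Z$ to $g(Z)$.

\emph{Spectral density.} Let $Z$ have correlation $\varrho$ and spectral density $S_Z$. Let $\varphi$ be smooth, with derivatives of at most exponential growth. Its Hermite expansion gives
\[
\cov\{\varphi(Z(0)),\varphi(Z(s))\}=\sum_{j\ge1}c_j\varrho(s)^j,
\]
where $c_j\ge0$, $c_1=\{\E\varphi'(Z)\}^2$, and $\sum_jj^ac_j<\infty$ for all $a$. If $j$ vectors add up to $\omega$, one has length at least $|\omega|/j$. Since $S_Z$ is a probability density, its convolution powers satisfy
\[
S_Z^{*j}(\omega)\le j\sup_{|\omega'|\ge|\omega|/j}S_Z(\omega')\le Cj^{3+2\beta}\la\omega\ra^{-2-2\beta}.
\]
Thus the spectral density of $\varphi(Z)$ lies between $c_1S_Z$ and $C\la\omega\ra^{-2-2\beta}$. Taking $\varphi=g$, for which $c_1>0$, proves (B.1).

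\emph{Increments.} Let $q(x)=\sum_{j=0}^m\binom xj\nabla_t^jZ(s)$, the polynomial that interpolates $Z(s+(xt,0))$ at $x=0,\dots,m$. Then $\nabla_t^m\xi(s)$ is the average of $(g\circ q)^{(m)}$ against a probability density on $[0,m]$. The spectral bound shows that, in every $L^r$ with $r<\infty$ and uniformly in $x\in[0,m]$,
\[
q^{(j)}(x)=O\{t^{\min(j,\beta)}\log(2/t)\}\quad(j\ge1),\qquad q^{(m)}=\nabla_t^mZ(s)=O(t^\beta).
\]
By the chain rule, $(g\circ q)^{(m)}$ equals $g'(q)q^{(m)}$ plus bounded multiples of products $\prod_iq^{(j_i)}$ with at least two factors and $\sum_ij_i=m$. For these products $\sum_i\min(j_i,\beta)>\beta$. Hence, in every such $L^r$,
\begin{equation}\label{chain}
\nabla_t^m\xi(s)=g'(Z(s))\,\nabla_t^mZ(s)+o(t^\beta).
\end{equation}
This proves (B.2).

\emph{Kurtosis.} Let $s_0$ be a site of the block $z$. By (\ref{chain}),
\[
\mathcal D_b^1\xi(z)=g'(Z(s_0))\,\mathcal D_b^1Z(z)+o(bt^\beta)\quad\text{in }L^4 .
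\]
The Gaussian variable $\mathcal D_b^1Z(z)$ has standard deviation of order $bt^\beta$. Choose $a$ with $\beta<a<\min(m,2\beta)$. By (\ref{transfer}), its covariance with $Z(s_0)$ is at most $Cbt^a\int|\omega|^aS_Z=o(bt^\beta)$ in absolute value. So the correlation of the two variables tends to zero, and
\[
\kappa\to3\,\frac{\E g'(Z)^4}{\{\E g'(Z)^2\}^2}-3 .
\]
Since $g'>0$, the limit is positive unless $g$ is affine. Every pair is therefore separated.

\emph{The Mat\'ern example.} A Mat\'ern covariance is smooth away from the origin, and its derivatives decay exponentially. Multiply it by a smooth cutoff that vanishes for $|s|\le R/2$ and equals one for $|s|\ge R$. The Fourier transform of the product is bounded by $Ce^{-cR}S_Z$. By the Cauchy--Schwarz inequality, linear statistics on sets at distance $R$ have correlation at most $Ce^{-cR}$. For Gaussian families this maximal correlation bounds the strong mixing coefficient (Ibragimov and Rozanov, 1978, Chapter IV). Hence $Z$ and $g(Z)$ are exponentially mixing.

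\subsection{Lower bound for the eigenfunctions}
For $x\in\ell^2(h\mathbb Z^2)$ let $\mathcal Fx(\omega)=\sum_sx(s)e^{-{\rm i}\omega\cdot s}$. Let $\nu$ be the uniform probability on the torus $[-\pi/h,\pi/h]^2$, on which $\la\omega\ra\le\la\omega'\ra\la\omega-\omega'\ra$. A field with spectral density $S$, restricted to the lattice, has the density
\[
S^h(\omega)=(2\pi/h)^2\sum_{j\in\mathbb Z^2}S(\omega+2\pi j/h)
\]
with respect to $\nu$. For $a>2$, an upper or lower bound of order $\la\omega\ra^{-a}$ on $S$ gives the corresponding bound of order $h^{-2}\la\omega\ra^{-a}$ on $S^h$. Let $\Sigma$ be the covariance matrix on a finite set $\mathcal T$ of sites. The Cauchy--Schwarz inequality gives
\begin{equation}\label{rkhs}
x_{\mathcal T}\T\Sigma^{-1}x_{\mathcal T}=\sup_c\frac{(c\T x_{\mathcal T})^2}{c\T\Sigma c}\le\int\frac{|\mathcal Fx|^2}{S^h}\,d\nu .
\end{equation}

Cover the footprints by eight squares of side $\lambda$. Choose a smooth $\chi$ with values in $[0,1]$ that equals one on these squares, vanishes beyond distance 1 from them, and has derivatives bounded independently of $n$. Let $\mathcal T$ be the set of lattice sites in its support, so that $|\mathcal T|\le CN$. Parseval's identity for the difference quotients of $\chi$ gives
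\begin{equation}\label{cutoff}
\int|\mathcal F\chi|^2\la\omega\ra^ad\nu\le C_aN\qquad\text{for every }a\ge0 .
\end{equation}

We now prove Theorem \ref{trans}(ii), with $\beta_k\le\beta_l$. By (C.2), each error is distributed as $c_0^{1/2}(\zeta_k\phi_k+\zeta_l\phi_l)$ plus an independent remainder, with $\zeta_k,\zeta_l$ independent standard normal variables. Let $R_\theta$ be the planar rotation through $\theta$. The data in the rotated model can then be generated, without knowing $\theta$, from
\[
Y_\theta=\big\{R_\theta(\xi_k(s_i),\xi_l(s_i))\T+c_0^{1/2}\zeta(s_i)\big\}_{i\le N}.
\]
It suffices to show that
\begin{equation}\label{deriv}
\big|\partial_\theta\E\varphi(Y_\theta)\big|\le C/\rho_{kl}
\end{equation}
for all smooth, compactly supported $\varphi$ with $|\varphi|\le1$, since integration then bounds the total variation distance by $C|\theta|/\rho_{kl}$. Because $Y_{\theta+\theta'}$ has the law of $R_\theta Y_{\theta'}$, we need only consider $\theta=0$.

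Put $F_k=-\xi_l/g_k'(Z_k)$ and $F_l=\xi_k/g_l'(Z_l)$. At $\theta=0$, the derivative of coordinate $j\in\{k,l\}$ of $Y_\theta$ is $g_j'(Z_j)F_j$. We absorb the low frequencies of $F_j$ into $Z_j$ and the high frequencies into the noise.

Each $F_j$ is a centered product of two independent stationary fields. By Section \ref{sec:trans}, applied to $g$ and to $1/g'$, both factors have spectral densities at most $C\la\omega\ra^{-2-2\beta_k}$ after centering. Convolution preserves this bound, so the spectral density $S_F$ of $F_j$ obeys it too. By (\ref{cutoff}),
\begin{equation}\label{period}
\E|\mathcal F(\chi F_j)(\omega)|^2=\int|\mathcal F\chi(\omega-\omega')|^2S_F^h(\omega')\,d\nu(\omega')\le CNh^{-2}\la\omega\ra^{-2-2\beta_k}.
\end{equation}
Let $t=h^{1/(1+\beta_l)}$, and let $\Pi$ be the orthogonal projection of $\ell^2(h\mathbb Z^2)$ onto the frequencies $|\omega|\le1/t$. Let $J_j$ be the restriction of $\Pi(\chi F_j)$ to $\mathcal T$. Then $J=(J_k,J_l)$ is a smooth function of the Gaussian vector $Z=(Z_k,Z_l)|_{\mathcal T}$, whose covariance matrix we call $\Sigma$. Both $J$ and its Jacobian $\partial J$ grow at most exponentially. From (\ref{period}) and (\ref{rkhs}),
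\begin{align*}
\E\sum_{i\le N}(F_j-J_j)^2(s_i)&\le CN\int_{|\omega|>1/t}\la\omega\ra^{-2-2\beta_k}d\omega\le CNt^{2\beta_k},\\
\E J\T\Sigma^{-1}J&\le CNh^2\int_{|\omega|\le1/t}\la\omega\ra^{2(\beta_l-\beta_k)}d\omega\le C\lambda^2t^{-2-2(\beta_l-\beta_k)}.
\end{align*}
Each column of $\Pi$ has squared length $\nu(|\omega|\le1/t)\le Ch^2/t^2$, and $F_j(s)$ depends only on the values of $Z$ at $s$. Hence
\[
\E\|\partial J\|_F^2\le CNh^2/t^2\le C\lambda^2t^{-2}.
\]
Since $h^2=t^{2+2\beta_l}$, all three bounds are at most $C\rho_{kl}^{-2}$.

We use two standard Gaussian identities (Nualart, 2006, Section 1.3). For smooth bounded $\Psi$ with bounded gradient, the divergence $\delta(J)=J\T\Sigma^{-1}Z-\tr\,\partial J$ satisfies
\[
\E\{J\cdot\operatorname{grad}\Psi(Z)\}=\E\{\Psi(Z)\delta(J)\},\qquad\E\delta(J)^2=\E J\T\Sigma^{-1}J+\E\,\tr\{(\partial J)^2\}.
\]
Split $F_j=J_j+(F_j-J_j)$. By the chain rule, the first part contributes $\E[J\cdot\operatorname{grad}_Z\{\varphi(Y_0)\}]$ to the derivative in (\ref{deriv}). Integrating it by parts in $Z$, and the second part in $\zeta$, gives
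\[
\partial_\theta\E\varphi(Y_\theta)\big|_{\theta=0}=\E\Big[\varphi(Y_0)\Big\{\delta(J)+c_0^{-1/2}\sum_{j,i}\zeta_j(s_i)\,g_j'(Z_j(s_i))\,(F_j-J_j)(s_i)\Big\}\Big].
\]
The $g_j'$ are bounded and $\tr\{(\partial J)^2\}\le\|\partial J\|_F^2$. So the expression in braces has second moment at most $C\rho_{kl}^{-2}$. This proves (\ref{deriv}). Rotation through a small angle $\theta$ moves $\phi_k$ by at least $|\theta|/2$ in $L^2$, and hence in the supremum norm. Theorem \ref{trans} follows.

\subsection{Remaining lower bounds}
The next lemma is a quantitative form of the classical Hilbert--Schmidt argument for equivalence of Gaussian measures (Ibragimov and Rozanov, 1978, Chapter III).

\begin{lm}\label{hs}
Let $S_1,S_2\ge c\la\omega\ra^{-a}$ be spectral densities with $a>2$ and $|S_1-S_2|\le\eta\la\omega\ra^{-a-2}$. Their covariance matrices $A,B$ on the observed sites satisfy
\[
\tr(A^{-1}B+B^{-1}A-2I)\le C\eta^2\lambda^2 .
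\]
\end{lm}
\begin{proof}
The trace equals $\sum_{i,j}\{x_i\T(A-B)y_j\}^2$, where $(x_i)$ is an $A$-orthonormal basis and $(y_j)$ is a $B$-orthonormal basis. Since $x_i=\chi x_i$,
\[
x_i\T(A-B)y_j=\iint\{\mathcal Fx_i(\omega)\,\mathcal F\chi(\omega'-\omega)\}^*\,(S_1^h-S_2^h)(\omega')\,\mathcal Fy_j(\omega')\,d\nu(\omega)d\nu(\omega'),
\]
where the star denotes complex conjugation. The functions $\mathcal Fx_i(\omega)^*\mathcal Fy_j(\omega')\{S_1^h(\omega)S_2^h(\omega')\}^{1/2}$ are orthonormal in $L^2(\nu\otimes\nu)$. By Bessel's inequality and (\ref{cutoff}), the trace is at most
\[
\iint|\mathcal F\chi(\omega'-\omega)|^2\frac{(S_1^h-S_2^h)^2(\omega')}{S_1^h(\omega)S_2^h(\omega')}\,d\nu\,d\nu\le C\eta^2N\int\la\omega'\ra^{-4}d\nu\le C\eta^2\lambda^2 .\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem \ref{lower}(i).} The upper bound follows from Theorems \ref{main} and \ref{trans}(i) with $\beta_1=\beta_2=1/2$. Let $c_j$ be the coefficients of Section \ref{sec:trans} for $\tanh$. Then
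\[
S_k(\omega)=(2\pi)^{-1}\sum_jjc_j(j^2k^2+|\omega|^2)^{-3/2},
\]
so $S_k\asymp\la\omega\ra^{-3}$ and $|S_1-S_2|\le C\la\omega\ra^{-5}$. For Gaussian scores, rotation through $\theta$ preserves the determinant of the joint covariance matrix. It turns the diagonal blocks $A,B$ into $A\cos^2\theta+B\sin^2\theta$ and $A\sin^2\theta+B\cos^2\theta$. The Kullback--Leibler divergence of the noiseless data is therefore
\[
\tfrac12\sin^2\theta\;\tr(A^{-1}B+B^{-1}A-2I)\le C\theta^2\lambda^2 .
\]
Adding errors cannot increase it. Take $\theta=c/\lambda$ and apply Pinsker's inequality. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{lower}(ii).} Start from the following model. The mean is zero, the $\phi_k$ are smooth, and $\epsilon_i=\sum_k\zeta_{ik}\phi_k$ with independent standard normal $\zeta_{ik}$. The scores are $\xi_k=k^{-1}\tanh Z_k$, where $Z_k$ is Mat\'ern with unit variance and smoothness $m+1$. By Section \ref{sec:trans}, (A.2)--(A.4) hold for every $\beta\le m$. A sum of two rates is comparable to their maximum, so the terms can be treated separately.

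\emph{The term $h/\lambda$.} Change the variance of $\zeta_{i1}$ to $1+cN^{-1/2}$. The divergence is at most $Cc^2$, and $R_{\epsilon,p}$ moves by order $N^{-1/2}$.

\emph{The term $h^{2\beta}$.} Let $Z'$ be an independent isotropic Gaussian field of unit variance whose covariance is smooth and supported in the open unit disc. Put $\eta(s)=ch^\beta\tanh Z'(s/h)$. Then
\[
\E(\nabla_t^m\eta)^2\le Ch^{2\beta}\min(1,t/h)^{2m}\le Ct^{2\beta},
\]
and the values of $\eta$ on the lattice are i.i.d. In one model add $\eta$ to $\xi_1$. In the other add $\eta(s_i)\phi_1$ to $\epsilon_i$. The data have the same law, while both $R_f$ and $R_{\epsilon,p}$ differ by order $h^{2\beta}$.

\emph{The term $1/\lambda$ for $R_f$.} Replace $Z_1$ by $Z_1+\theta^{1/2}Z''$, where $\theta=c/\lambda$ and $Z''$ is an independent Mat\'ern field of unit variance and smoothness $m+2$. By Lemma \ref{hs}, the divergence between the latent Gaussian vectors, and hence between the laws of the data, is at most $Cc^2$. The variance $v_1$ changes by order $\theta$.

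\emph{The term $1/\lambda$ for $u_k(s_i)$.} Replace $Z_k$ by $Z_k+\theta$ with $\theta=c/\lambda$, and move the expectation of the resulting score into $\mu$. By (\ref{rkhs}) with $x=\chi$ and by (\ref{cutoff}), the divergence is at most $C\theta^2Nh^2\le Cc^2$. As functions of the same data, the two versions of $u_k(s_i)$ differ by a constant of order $\theta$.

In each case Pinsker's inequality gives indistinguishability for small $c$, and the scores are bounded, isotropic and exponentially mixing uniformly in $n$. \qed

\end{document}
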